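# Sharp Rates for Graphon Mean-Field Subsampling in Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A large team of interacting agents cannot afford to observe its joint state, so scalable methods for multi-agent reinforcement learning (MARL) act on a sample of $\kappa$ agents. For graphon interactions, Anand, Hoffmann, Liaw and Wierman (2026) state an optimality gap of $\tilde O(\kappa^{-1/2})$, using $\kappa$ samples per agent per step and about $\kappa^{|\mathcal S||\mathcal A|}$ simulator calls. They ask for lower bounds.

We introduce `FPS` (**F**orecast-and-**P**rice **S**ubsampling). It observes one common sample of $\kappa$ agents, once, and makes $O(\kappa^{(|\mathcal S|+1)/2}\log\kappa)$ simulator calls. Let $\gamma$ be the discount factor and $L$ the Lipschitz constant of the transitions. On every dense weighted graph, the gap of `FPS` to the centralized optimum is $O(\kappa^{-1/2})$ if $\gamma(1+L)<1$. If $\gamma(1+L)>1$, it is $O(\kappa^{-\alpha/2})$ with $\alpha=\ln(1/\gamma)/\ln(1+L)$. Both rates are optimal. In the first regime the number of calls is optimal too, and we determine the cost of sampling independently. The best gap becomes $\Theta(\kappa^{-1/4})$ on Lipschitz graphons if the agents share a random seed, and $\Theta(1)$ if they do not. In particular, the earlier guarantee cannot hold as stated.

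## 1 Introduction

Robot fleets, road traffic and power grids consist of many agents that influence one another unequally. A controller that sees all $n$ agents faces a Markov decision process (MDP) with $|\mathcal S|^n$ states. Mean-field methods summarize the other agents by a distribution, and graphon methods let that distribution vary from agent to agent (Hu et al., 2023). Computing these summaries still requires observing everyone.

Subsampling removes this requirement. In the `GMFS` algorithm of Anand et al. (2026), each agent independently draws $\kappa$ neighbors at every step and acts greedily for a learned $Q$-function. Their main result (Theorem 4.3 there) states an optimality gap of $\tilde O(\kappa^{-1/2})$, and their stated sample complexity is $\tilde O(\kappa^{|\mathcal S||\mathcal A|})$. They leave lower bounds open.

Sampling error affects a team in two ways that do not arise in estimation. The dynamics can amplify it, and agents holding different samples can commit to incompatible plans. This leads to our question:

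> *How close to the centralized optimum can a heterogeneous team get from a sample of $\kappa$ agents, and what must its members share to get there?*

### 1.1 Contributions

- **`FPS` Algorithm (§3).** The agents use half of a sample to select a forecast of all future neighborhood distributions. They use the other half to compute prices under which their separate decisions reproduce that forecast. After time $0$, each agent observes only its own state.
- **Theoretical Guarantees (§4, §5).** With a common sample, `FPS` has the optimal dependence on $\kappa$ at every discount factor, with no regularity assumption on the graphon. The exponent of $\kappa$ in the simulator cost falls from $|\mathcal S||\mathcal A|$ to $(|\mathcal S|+1)/2$. For three states and three actions, $\kappa^9$ becomes $\kappa^2\log\kappa$.
- **Lower Bounds (§4).** We prove matching lower bounds on the gap and on the simulator cost. When $\gamma(1+L)<1$, the best worst-case gaps are as follows.

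| Information available to the agents | Optimal gap | Upper bound holds for |
|---|---|---|
| One common sample | $\Theta(\kappa^{-1/2})$ | all dense graphs |
| Independent samples and a shared seed | $\Theta(\kappa^{-1/4})$ | dense, piecewise Lipschitz graphons |
| Independent samples only, as in `GMFS` | $\Theta(1)$ | all graphs (trivially) |

Our theorems therefore both correct and strengthen the `GMFS` guarantee. The cost is a density constant in the bounds and a planning step that is exponential in $\kappa$. Proposition 4.6 shows that polynomial-time planning is impossible on general graphons unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

### 1.2 Related Literature

**Mean-Field Subsampling.** Anand et al. (2026) is the closest work, and we use its model. Anand et al. (2025) subsample local agents that are coupled through a global agent, and Anand and Karmarkar (2026) use subsampling to learn approximate equilibria. Bayraktar et al. (2023) control an exchangeable population from an observed subpopulation, under a condition similar to $\gamma(1+L)<1$. Huang et al. (2024) give an exponential lower bound for learning mean-field control under a different query model.

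**Graphon Mean-Field Control.** Hu et al. (2023) and Mekkaoui and Pham (2026) compare the $n$-agent problem with a limit problem, assuming regularity in the agent label. An exponent like our $\alpha$ appears in the convergence rates of Motte and Pham (2023). These works bound the error in $n$, whereas we bound the loss from observing only $\kappa$ agents.

**Sampling Dense Optimization Problems.** Bender and Krauthgamer (2026) and Bei and Wu (2026) show that $O(\epsilon^{-2})$ sampled vertices determine the value of dense Max-Cut and of dense constraint satisfaction problems, respectively. The first paper also recovers a cut. Our Lemma A.2 follows the same symmetrization and contraction pattern as that paper, applied to the value functions of controlled chains. In our problem the sample must also produce a policy for agents whose states were never seen.

**Replicability.** Making independent samples lead to the same decision is the subject of replicable learning (Impagliazzo et al., 2022). Parts (b) and (c) of Theorem 4.3 adapt the coin-problem argument of that paper and the impossibility of replication without shared randomness (Dixon et al., 2023). Our matching upper bound combines chaining with the exponential perturbations of Kalai and Vempala (2005).

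**Other Related Work.** Decoupling agents by prices goes back at least to Whittle (1988). Learning prices by online gradient descent (Zinkevich, 2003) is standard in online stochastic programming (Agrawal and Devanur, 2015). Our comparison with the centralized optimum is a pathwise duality argument in the spirit of Brown et al. (2010).

## 2 Preliminaries

**Notation.** The state and action sets $\mathcal S,\mathcal A$ are finite, and $S=|\mathcal S|$. We write $\mathcal P(\mathcal S)$ for the probability simplex, $\mathbf 1_s$ for the point mass at $s$, and $|\cdot|_p$ for the $\ell_p$ norm on $\mathbb R^{\mathcal S}$. The letter $C$ denotes absolute constants that may change from line to line.

**Graphons.** A symmetric $W:[0,1]^2\to[0,1]$ gives weights $w_{ij}=W(i/n,j/n)$ for $i\ne j$, with $w_{ii}=0$. Every symmetric matrix with entries in $[0,1]$ and zero diagonal arises in this way. Put
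$$d_i=\sum_jw_{ij},\qquad \bar w_{ij}=w_{ij}/d_i,\qquad \nu_i=d_i\Big/\sum_jd_j .$$
For profiles $f,f'\in(\mathbb R^{\mathcal S})^n$, define
$$(\bar Wf)_i=\sum_j\bar w_{ij}f_j,\qquad \langle f,f'\rangle=\sum_i\nu_if_i\cdot f_i',\qquad \|f\|_1=\sum_i\nu_i|f_i|_1 ,$$
and $\|f\|_2=\langle f,f\rangle^{1/2}$. Since $\nu_i\bar w_{ij}=\nu_j\bar w_{ji}$, the operator $\bar W$ is self-adjoint, and $\|\bar Wf\|_1\le\|f\|_1\le\sqrt S\|f\|_2$.

### 2.1 Problem Formulation

**Agent dynamics.** At time $t$, agent $i$ has state $s_i(t)$ and neighborhood distribution $g_i(t)=\sum_j\bar w_{ij}\mathbf 1_{s_j(t)}$. It takes an action $a_i(t)$. Given the past, the next states are independent, with $s_i(t+1)\sim P(\cdot\mid s_i(t),a_i(t),g_i(t))$. The weights and the reward $r$ are known, and $P$ is unknown. One *simulator call* returns one draw from $P(\cdot\mid s,a,g)$ at a chosen $(s,a,g)$.

**Team objective.** For an initial state $\mathbf s=(s_1,\dots,s_n)$, let
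$$V^\pi(\mathbf s)=\mathbb E\sum_{t\ge0}\gamma^tr_t,\qquad r_t=\frac1n\sum_ir(s_i(t),a_i(t),g_i(t)),$$
where $\gamma\in(0,1)$. The expectation includes any sampling done by $\pi$. Let $V^*$ be the maximum over all centralized, history-dependent policies, and put
$$\operatorname{gap}(\pi)=\max_{\mathbf s}\,[V^*(\mathbf s)-V^\pi(\mathbf s)].$$
Thus $\operatorname{gap}(\pi)\le\epsilon$ means that $\pi$ is $\epsilon$-optimal in the sense of Anand et al. (2026).

**Definition 2.1 ($\kappa$-sample policy).** *In a $\kappa$-sample policy, the first action of agent $i$ is a function of $i$, its own state, a list $\Delta_i\in[n]^\kappa$, the states of the listed agents, its own coins, and a seed shared by all agents. Lists, coins and seed are drawn independently of $\mathbf s$.*

*The policy is **private** if the lists, coins and seed are mutually independent and each $\Delta_i$ is drawn i.i.d. from $\nu$ or from $\bar w_{i\cdot}$. It is **seedless** if the seed is constant.*

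The definition leaves later actions unrestricted, which only strengthens our lower bounds.

## 3 Forecast-and-Price Subsampling (FPS)

**Assumption 3.1 (Dense graph).** *There is $\rho\in(0,1]$ with $d_i\ge\rho n$ for all $i$.*

**Assumption 3.2 (Bounded Lipschitz rewards).** *We have $|r|\le1$ and $|r(s,a,g)-r(s,a,g')|\le|g-g'|_1$.*

**Assumption 3.3 (Lipschitz transitions).** *For some $L\ge0$, $|P(\cdot|s,a,g)-P(\cdot|s,a,g')|_1\le L|g-g'|_1$.*

The last two assumptions are those of Anand et al. (2026), with the reward normalized and $L<1$ allowed. The first quantifies their positive-degree assumption, and follows from it when $W$ is continuous and $n$ is large. With $\chi_i=\sum_j\bar w_{ij}^2/\nu_j$, it gives
$$\frac\rho n\le\nu_i\le\frac1{\rho n},\qquad \bar w_{ij}\le\frac1{\rho n},\qquad \sum_i\nu_i\chi_i=\sum_{i,j}\bar w_{ij}\bar w_{ji}\le\frac1\rho. \tag{1}$$
By Cauchy–Schwarz, $\chi_i\ge1$. Put $\omega_i=\rho/(n\nu_i)\in(0,1]$, so that $\rho r_t=\sum_i\nu_i\omega_i\,r(s_i(t),a_i(t),g_i(t))$.

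**The rate function.** Let $\beta\in[0,1]$ satisfy $|P(\cdot|s,a,g)-P(\cdot|s',a',g)|_1\le2\beta$ for all arguments. The choice $\beta=1$ is always valid. Define $\Lambda=\beta+L$ and
$$\Psi(x)=\sum_{t\ge0}\gamma^t\min\{1,\Lambda^tx\},\qquad x\in[0,1].$$
This function is increasing and concave, with $\Psi(0)=0$ and $\Psi(x)\ge x$. Splitting the sum where $\Lambda^tx$ reaches $1$ gives
$$\Psi(x)\asymp\begin{cases}x,&\gamma\Lambda<1,\\ x\ln(e/x),&\gamma\Lambda=1,\\ x^{\alpha}\ \text{ with }\alpha=\ln(1/\gamma)/\ln\Lambda,&\gamma\Lambda>1.\end{cases}$$

**Parameters.** Fix $2\le\kappa\le n$ and an accuracy $\epsilon\in[\kappa^{-1/2},1)$, and put $k=\lfloor\kappa/2\rfloor$. Let $H$ be the first $t$ with $\Lambda^t\epsilon\ge1$ or $\gamma^t\le\epsilon$. Set $b_H=0$ and, for $0\le t<H$,
$$b_t=2\gamma^t+\Lambda b_{t+1},\qquad c_t=\gamma^t+Lb_{t+1},\qquad B=\frac{b_0}{1-\gamma}.$$
Then $b_t=2\gamma^t\sum_{u<H-t}(\gamma\Lambda)^u$, and hence
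$$c_t\le b_t\le\gamma^tb_0,\qquad B\epsilon\le\frac{2\Psi(\epsilon)}{1-\gamma},\qquad\gamma^H\le\Psi(\epsilon). \tag{2}$$
From here on, sums over $t$ without limits run over $0\le t<H$.

**Definition 3.4 (Forecasts and prices).** *Let $\mathcal G=\{\bar W\mu:\mu\in\mathcal P(\mathcal S)^n\}$. A forecast is a sequence $G=(G^t)_{t<H}\in\mathcal G^H$. A price is a sequence $\lambda=(\lambda^t)_{t<H}$ of profiles with entries in $[-1,1]$. Forecasts carry the metric*
$$\mathsf d(G,G')=\frac{1-\gamma}2\sum_t\gamma^t\|G^t-G'^t\|_1\le1 .$$
*We fix a $\kappa^{-1/2}$-net $\mathcal X\subset\mathcal G^H$ of minimum size.*

**Definition 3.5 (Local Bellman recursion).** *Given $(G,\lambda)$, put $v_i^H=0$ and*
$$v_i^t(s;G,\lambda)=c_t(\bar W\lambda^t)_i(s)+\max_a\Big\{\gamma^t\omega_i\,r(s,a,G_i^t)+P(\cdot|s,a,G_i^t)\cdot v_i^{t+1}(\cdot\,;G,\lambda)\Big\}.$$
*Define $\hat v_i^t$ in the same way from the estimate $\hat P$ of Algorithm 1. Let $\pi_i(G,\lambda)$ be the deterministic Markov policy that is greedy for $\hat v_i$, with ties broken in a fixed order.*

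**Definition 3.6 (Scores).** *For a list $J_1,\dots,J_\kappa$, the score of a forecast and its estimate are*
$$\Phi(G)=\min_\lambda\Big\{\sum_i\nu_iv_i^0(s_i;G,\lambda)-\sum_tc_t\langle\lambda^t,G^t\rangle\Big\},$$
$$\hat\Phi(G)=\min_\lambda\Big\{\frac1k\sum_{m\le k}\hat v_{J_m}^0(s_{J_m};G,\lambda)-\sum_tc_t\langle\lambda^t,G^t\rangle\Big\}.$$

Informally, $\Phi(G)$ is the best reward of agents who believe $G$, minus a penalty for failing to reproduce $G$.

**Algorithm 1 (FPS: Offline Learning).** The input is a failure probability $\delta\in(0,1)$.

1. Let $q=\lceil\sqrt\kappa\rceil$ and $M=\lceil\kappa\ln(2S^2|\mathcal A|(q+1)^{S-1}/\delta)\rceil$.
2. For each $(s,a)$ and each histogram $g$ with denominator $q$, let $\hat P(\cdot|s,a,g)$ be the empirical law of $M$ simulator calls.
3. For any other $g$, use the nearest such histogram in $\ell_1$.

**Algorithm 2 (FPS: Online Execution by agent $i$).** The input is a list $J_1,\dots,J_\kappa$ drawn i.i.d. from $\nu$, with the initial states of its members.

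1. *Forecast.* Choose $G\in\mathcal X$ maximizing $\hat\Phi$, with ties broken in a fixed order.
2. *Prices.* Set $\lambda_1=0$. For $m=1,\dots,k$, let $J=J_{k+m}$. Let $\mu_J^t(\lambda_m)$ be the law at time $t$ of the chain that starts at $s_J$, follows $\pi_J(G,\lambda_m)$, and has kernels $\hat P(\cdot|\cdot,\cdot,G_J^t)$. For each $t<H$ put
$$(\Gamma_m^t)_j=\frac{\bar w_{Jj}}{\nu_j}\mu_J^t(\lambda_m)-G_j^t,\qquad\lambda_{m+1}^t=\operatorname{clip}_{[-1,1]}\Big(\lambda_m^t-\sqrt{\rho S/k}\;\Gamma_m^t\Big).$$
3. *Actions.* Draw $m\in[k]$ uniformly with private coins. Follow $\pi_i(G,\lambda_m)$ until time $H$, and take a fixed action afterwards.

In the **common version**, all agents receive the same list. In the **private version**, each agent draws its own list, and step 1 is replaced by a coarse-to-fine maximization perturbed by the shared seed. Appendix C specifies that rule.

**Remark 3.7 (Neighbor sampling).** Suppose $W\ge w_0>0$, as for the distance-decay graphon $e^{-c|x-y|}$. Then $\bar w_{ij}\ge w_0\rho\,\nu_j$ for $j\ne i$, and an agent knows its own state. By rejection sampling, a list from $\nu$ costs $O(\kappa)$ expected draws from the neighbor distribution $\bar w_{i\cdot}$ used by `GMFS`. For general $W$, sampling only neighbors is not enough (Proposition 4.6).

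## 4 Theoretical Guarantees and Analysis

Assumptions 3.1–3.3 hold throughout. Our main result is the following.

**Theorem 4.1 (Common sample).** *Let $2\le\kappa\le n$ and $\epsilon=\kappa^{-1/2}$. Algorithm 1 makes*
$$O_S\big(|\mathcal A|\,\kappa^{(S+1)/2}\ln(\kappa|\mathcal A|/\delta)\big)$$
*simulator calls. With probability at least $1-\delta$ over these calls, the common version $\hat\pi$ of `FPS` satisfies*
$$\operatorname{gap}(\hat\pi)\le\frac{C\,S}{\rho^2(1-\gamma)^{5/2}}\;\Psi(\kappa^{-1/2}).$$

The bound does not depend on $n$, on $|\mathcal A|$, or on any regularity of $W$. If $\gamma\Lambda<1$, then $\Psi(\kappa^{-1/2})\le\kappa^{-1/2}/(1-\gamma\Lambda)$, with no logarithm. This case includes every discount factor when $\beta+L\le1$.

For private samples, the spectrum of the graph enters. Let $\theta_1,\dots,\theta_n$ be the eigenvalues of $(\bar w_{ij})$, in order of decreasing absolute value. The graph has *spectral exponent $p$* with constant $C_W$ if $|\theta_j|\le C_W(j^{-1/p}+1/n)$ for all $j$. A graphon is *piecewise Lipschitz* if $[0,1]$ splits into finitely many intervals such that $W$ is Lipschitz on each product of two of them.

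**Theorem 4.2 (Private samples).** *Let $2\le\kappa\le n$, and let the graph have spectral exponent $p\in(0,2]\setminus\{1\}$. Put $\epsilon=\kappa^{-1/(2+2\max\{p,1\})}$. With probability at least $1-\delta$ over Algorithm 1, the private version of `FPS` has gap at most $C'\Psi(\epsilon)$, where $C'$ depends only on $S,\rho,\gamma,p,C_W$.*

*In particular, the gap is $O(\Psi(\kappa^{-1/4}))$ for piecewise Lipschitz graphons and $O(\Psi(\kappa^{-1/6}))$ for every dense graph.*

The next theorem applies even to agents that know $P$ and see the whole system from time $1$ on.

**Theorem 4.3 (Lower bounds on the gap).** *Fix $\gamma\in(0,1)$ and $L>0$, and take $\beta=1$. There are $c>0$ and a model with five states and two actions such that, for every $\kappa\ge1$ and all $n\ge n_0(\kappa,\gamma,L)$, the following hold for $W\equiv1$.*

*(a) Every $\kappa$-sample policy has gap at least $c\,\Psi(\kappa^{-1/2})$.*

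*(b) Every private $\kappa$-sample policy has gap at least $c\,\kappa^{-1/4}$.*

*(c) Every private seedless $\kappa$-sample policy has gap at least $c$.*

So, over the models allowed by Assumptions 3.1–3.3, Theorem 4.1 is sharp in $\kappa$ for all $\gamma$ and $L>0$. Theorem 4.2 is sharp when $p<1$ and $\gamma(1+L)<1$.

**Remark 4.4 (The `GMFS` guarantee).** Anand et al. (2026) state their bound for a representative agent and transfer it to the team value. Once its $Q$-table is fixed, their execution algorithm is private and seedless. Part (c) therefore contradicts that team guarantee at every discount factor.

Other readings do not restore the stated rate. If the training randomness counts as a seed, part (b) applies. If one sample may dictate the actions of a whole neighborhood, part (a) rules out $\tilde O(\kappa^{-1/2})$ when $\gamma(1+L)>1$. The benchmark policy in our example uses only $(s_i,g_i)$, so restricting the benchmark to such policies changes nothing.

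There are two causes. Independently sampling agents need not realize the action histogram that the `GMFS` backup maximizes over. Also, the Lipschitz constant of the value function can grow geometrically with the horizon.

**Sample complexity and optimality.** When $\gamma\Lambda<1$, Theorem 4.1 reaches gap $\epsilon$ with $O(\epsilon^{-(S+1)}\ln(1/\epsilon))$ calls. This is optimal, including the logarithm.

**Theorem 4.5 (Lower bound on simulator calls).** *Fix $S\ge3$, $|\mathcal A|=2$, $L>0$, $\gamma\in(0,1)$ and $W\equiv1$. There is $c>0$ such that the following holds for all small $\epsilon$ and all $n$ large in terms of $\epsilon$. Suppose a learner makes at most $N$ adaptive calls and, for every model, returns a policy of gap at most $\epsilon$ with probability at least $2/3$. The policy may be centralized. Then $N\ge c\,\epsilon^{-(S+1)}\ln(1/\epsilon)$.*

**Non-neighbors and planning time.** `FPS` observes agents that need not be neighbors. It also searches a net of $\exp(O(\kappa^{p/2}))$ forecasts (Lemma C.2), solving a convex program for each. The next result explains both features.

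**Proposition 4.6.** *(a) There is a model with $L=0$ and $\rho=1/3$ in which every policy whose first actions use only own and neighboring states has gap at least $\gamma/12$.*

*(b) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, there is no $c>0$ for which actions achieving gap $O(\kappa^{-c})$ can be computed in time $\mathrm{poly}(n,\kappa)$ for all $\kappa\le n$ and all graphs with $\rho=1/2$.*

## 5 Proof Outline

Every $g$ is within $S/q$ in $\ell_1$ of a histogram with denominator $q$, and there are at most $(q+1)^{S-1}$ such histograms. This gives the number of calls in Theorem 4.1. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every coordinate estimated in Algorithm 1 has error at most $\kappa^{-1/2}$. On this event,
$$\sup_{s,a,g}|\hat P-P|_1\le\eta:=\frac{(1+L)S}{\sqrt\kappa},\qquad \eta\sum_tb_{t+1}\le\frac S{\sqrt\kappa}\sum_t(b_{t+1}+c_t)\le2\mathcal E, \tag{3}$$
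where
$$\mathcal E=\frac{BS}{\rho(1-\gamma)^{3/2}\sqrt\kappa}.$$
For the upper bounds, we fix such a $\hat P$ and an arbitrary initial state $\mathbf s$.

**Step 1: Uniform Concentration.** Forecasts and prices reach an agent only through $\bar W$. The local value functions therefore form a class whose complexity does not depend on $n$. One estimate for this class controls both the sampling error and the advantage of a centralized controller.

**Lemma 5.1.** *We have*

*(a) $\mathbb E\max_{\mathcal X}|\hat\Phi-\Phi|\le C\mathcal E$;*

*(b) $\rho V^*(\mathbf s)\le\max_{\mathcal X}\Phi+C\mathcal E+\gamma^H/(1-\gamma)$.*

**Step 2: Prices Implement the Forecast.** Fix $G$, and define $\mu_i^t(\lambda)$ for every agent $i$ as in Algorithm 2. Let $R_i(\lambda)$ be the expectation of $\sum_t\gamma^t\omega_i\,r(\cdot,\cdot,G_i^t)$ along the same chain. Put
$$\bar\mu^t=\frac1k\sum_{m\le k}\mu^t(\lambda_m),\qquad\bar R=\frac1k\sum_{m\le k}\sum_i\nu_iR_i(\lambda_m).$$

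**Lemma 5.2.** *For every fixed forecast $G$,*
$$\mathbb E\Big[\bar R-\sum_tc_t\|\bar W\bar\mu^t-G^t\|_1\Big]\ge\Phi(G)-C\mathcal E .$$

**Step 3: Performance Gap.** The weights $c_t$ pay for the propagation of forecast errors through the true dynamics. What remains is the quality of the forecast and the disagreement between agents.

**Proposition 5.3.** *Let step 1 of Algorithm 2 be any rule that selects a point of $\mathcal X$ from $\hat\Phi$ and the shared seed. Let $G,G'$ be the forecasts of two different agents. For common lists and for independent lists,*
$$\rho\,[V^*(\mathbf s)-V^{\hat\pi}(\mathbf s)]\le\mathbb E\big[\max_{\mathcal X}\Phi-\Phi(G)\big]+2B\,\mathbb E\,\mathsf d(G,G')+C\mathcal E+\frac{2\gamma^H}{1-\gamma}.$$

*Proof of Theorem 4.1.* In the common version $G=G'$, and $\max_{\mathcal X}\Phi-\Phi(G)\le2\max_{\mathcal X}|\hat\Phi-\Phi|$. Apply Proposition 5.3, Lemma 5.1(a) and (2). ∎

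## 6 Conclusion

One common sample, observed once, gives the best possible worst-case rate in $\kappa$ on every dense graph and at every discount factor. When $\gamma(1+L)<1$, we also determined the simulator cost and the loss caused by independent sampling.

**Limitations and Future Work.** Our sharpness claims concern $\kappa$ only. We have not optimized the dependence on $S$, $\rho$ and $1-\gamma$, which is worse than in the bound stated for `GMFS`. For private samples, our bounds do not match when $\gamma\Lambda\ge1$, and on arbitrary dense graphs they leave the exponent between $1/6$ and $1/4$ even when $\gamma\Lambda<1$. It would also be useful to know which graphons admit polynomial-time planning.

## Impact Statement

This work is theoretical. It shows that independent sampling can cause coordination failures that larger samples do not repair, which may matter in the design of safety-critical multi-agent systems.

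---

**Outline of the Appendices.**

- Appendix A proves Lipschitz continuity and uniform concentration (Lemma 5.1).
- Appendix B bounds the performance gap (Lemma 5.2 and Proposition 5.3).
- Appendix C treats private samples (Theorem 4.2).
- Appendix D proves the lower bounds (Theorems 4.3 and 4.5, and Proposition 4.6).

## A Lipschitz Continuity and Uniform Concentration

For $v\in\mathbb R^{\mathcal S}$, let $\operatorname{sp}(v)=(\max v-\min v)/2$. For distributions $\mu,\mu'$ we have $|(\mu-\mu')\cdot v|\le|\mu-\mu'|_1\operatorname{sp}(v)$.

**Lemma A.1 (Regularity of the local values).** *For all agents, times, forecasts and prices:*

*(i) $\operatorname{sp}(v_i^t)\le b_t$;*

*(ii) $\displaystyle|v_i^t(\cdot;G,\lambda)-v_i^t(\cdot;G',\lambda')|_\infty\le\sum_{t\le u<H}c_u\big(|G_i^u-G_i'^u|_1+|(\bar W\lambda^u-\bar W\lambda'^u)_i|_\infty\big)$;*

*(iii) $|\hat v_i^0-v_i^0|_\infty\le2\mathcal E$;*

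*(iv) $|\Phi(G)-\Phi(G')|\le4B\,\mathsf d(G,G')$.*

*Proof.* We use backward induction for (i)–(iii). For (i), the recursion gives $\operatorname{sp}(v_i^t)\le c_t+\gamma^t+\beta b_{t+1}=b_t$.

For (ii), changing $G_i^t$ while keeping the continuation value fixed changes each maximand by at most $(\gamma^t+Lb_{t+1})|G_i^t-G_i'^t|_1=c_t|G_i^t-G_i'^t|_1$. The changes in the price term and in the continuation value add at most their sup norms.

For (iii), replacing $P$ by $\hat P$ at step $t$ costs at most $\eta\operatorname{sp}(v_i^{t+1})\le\eta b_{t+1}$. Sum over $t$ and use (3).

For (iv), fix $\lambda$. By (ii), each of the two terms defining $\Phi$ changes by at most
$$\sum_tc_t\|G^t-G'^t\|_1\le2B\,\mathsf d(G,G'), \tag{4}$$
where the inequality follows from (2). ∎

We use the vector contraction inequality of Maurer (2016). Let $\psi_m:\Theta\to\mathbb R$ and $\phi_m:\Theta\to\ell_2$ be defined on a countable set and satisfy $|\psi_m(\vartheta)-\psi_m(\vartheta')|\le\|\phi_m(\vartheta)-\phi_m(\vartheta')\|_{\ell_2}$. Then, for independent uniform signs,
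$$\mathbb E\sup_\vartheta\sum_m\sigma_m\psi_m(\vartheta)\le\sqrt2\;\mathbb E\sup_\vartheta\sum_{m,x}\sigma_{mx}\phi_m(\vartheta)_x .$$
Our functions are continuous, so we may pass to a countable dense set of pairs $\vartheta=(G,\lambda)$.

**Lemma A.2 (Uniform concentration).** *Let $(I_m,X_m)$ be finitely many independent random elements of $[n]\times\mathcal S$. Let $q_m\ge0$ be constants, and put $Q^2=\sum_mq_m^2\chi_{I_m}$. For every $t\le H$,*
$$\mathbb E\sup_{G,\lambda}\Big|\sum_mq_m\Big(v_{I_m}^t(X_m;G,\lambda)-\mathbb E\,v_{I_m}^t(X_m;G,\lambda)\Big)\Big|\le\frac{34\,\gamma^tBS}{\sqrt{1-\gamma}}\sqrt{\mathbb EQ^2}.$$

*Proof.* Put $\psi_m(\vartheta)=q_mv_{I_m}^t(X_m;\vartheta)$. By symmetrization, the left side is at most $2\,\mathbb E\sup_\vartheta|\sum_m\sigma_m\psi_m(\vartheta)|$. Condition on all $(I_m,X_m)$, and fix a pair $\vartheta_0$ with zero price. Centering at $\vartheta_0$ and using the symmetry of the signs gives
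$$\mathbb E\sup_\vartheta\Big|\sum_m\sigma_m\psi_m(\vartheta)\Big|\le\mathbb E\Big|\sum_m\sigma_m\psi_m(\vartheta_0)\Big|+2\,\mathbb E\sup_\vartheta\sum_m\sigma_m\psi_m(\vartheta).$$
At zero price, $|v_i^t|\le\gamma^t/(1-\gamma)\le\gamma^tB$. Since $\chi_i\ge1$, the first term on the right is at most $\gamma^tBQ$.

By Lemma A.1(ii), the bound $c_u\le\gamma^ub_0$ and Cauchy–Schwarz, the contraction inequality applies with
$$\phi_m(G,\lambda)=q_mb_0\sqrt{\frac{2\gamma^t}{1-\gamma}}\;\Big(\gamma^{u/2}\sqrt S\,G_{I_m}^u,\ \ \gamma^{u/2}(\bar W\lambda^u)_{I_m}\Big)_{t\le u<H}.$$
Consider one block of $S$ coordinates with its signs $\sigma_{mx}$, and define $U_j(x)=\sum_m\sigma_{mx}q_m\bar w_{I_mj}$. Apart from the factor $b_0\gamma^{u/2}\sqrt{2\gamma^t/(1-\gamma)}$, the supremum over a forecast block is $\sqrt S\sum_j\max_xU_j(x)$. Over a price block it is $\sum_j|U_j|_1$. Both are at most $\sqrt S\sum_j|U_j|_2$, and
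$$\sum_j\mathbb E|U_j|_2\le\sqrt S\sum_j\Big(\sum_mq_m^2\bar w_{I_mj}^2\Big)^{1/2}\le\sqrt S\Big(\sum_{j,m}\frac{q_m^2\bar w_{I_mj}^2}{\nu_j}\Big)^{1/2}=\sqrt S\,Q .$$
Summing over the blocks,
$$\mathbb E\sup_\vartheta\sum_m\sigma_m\psi_m(\vartheta)\le\sqrt2\,b_0\sqrt{\frac{2\gamma^t}{1-\gamma}}\cdot\frac{\gamma^{t/2}}{1-\sqrt\gamma}\cdot2SQ\le\frac{8\gamma^tBSQ}{\sqrt{1-\gamma}} .$$
Combine the estimates and use $\mathbb EQ\le\sqrt{\mathbb EQ^2}$. ∎

*Proof of Lemma 5.1.* (a) Apply Lemma A.2 with $t=0$, $(I_m,X_m)=(J_m,s_{J_m})$ and $q_m=1/k$. By (1), $\mathbb EQ^2\le1/(\rho k)$. Lemma A.1(iii) accounts for the use of $\hat v$, and minimizing over $\lambda$ does not increase a uniform error.

(b) Run an optimal centralized policy. Let $p_i(t)=P(\cdot|s_i(t),a_i(t),g_i(t))$ and
$$Z_t=\sup_{G,\lambda}\Big|\sum_i\nu_i\Big(v_i^{t+1}(s_i(t+1);G,\lambda)-p_i(t)\cdot v_i^{t+1}(\cdot;G,\lambda)\Big)\Big| .$$
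Condition on the history through the actions at time $t$, and apply Lemma A.2 with $I_i=i$ and $q_i=\nu_i$. By (1), $Q^2\le1/(\rho^2n)$. Since $n\ge\kappa$, we get $\sum_t\mathbb EZ_t\le34\mathcal E$.

The realized sequence $g=(g(t))_{t<H}$ belongs to $\mathcal G^H$. Evaluate the local values at $G=g$ and at any $\lambda$. On every trajectory, the recursion gives
$$v_i^t(s_i(t))\ge c_t(\bar W\lambda^t)_i(s_i(t))+\gamma^t\omega_i\,r(s_i(t),a_i(t),g_i(t))+p_i(t)\cdot v_i^{t+1}.$$
By self-adjointness, $\sum_i\nu_i(\bar W\lambda^t)_i(s_i(t))=\langle\lambda^t,g(t)\rangle$. Average over $i$ with weights $\nu_i$ and telescope:
$$\sum_i\nu_iv_i^0(s_i;g,\lambda)-\sum_tc_t\langle\lambda^t,g(t)\rangle\ge\rho\sum_t\gamma^tr_t-\sum_tZ_t .$$
Although $g$ depends on the future, this step is valid because $Z_t$ is a supremum over all forecasts. Minimizing over $\lambda$ and using Lemma A.1(iv) gives
$$\max_{\mathcal X}\Phi+4B\kappa^{-1/2}\ge\Phi(g)\ge\rho\sum_t\gamma^tr_t-\sum_tZ_t.$$
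Take expectations. The rewards from time $H$ on contribute at most $\gamma^H/(1-\gamma)$. ∎

## B Performance Gap between Optimal and Subsampled Policies

*Proof of Lemma 5.2.* Put $\bar\Gamma_m^t=\bar W\mu^t(\lambda_m)-G^t$. Since $\pi_i(G,\lambda_m)$ attains $\hat v_i^0$, self-adjointness and Lemma A.1(iii) give
$$\sum_i\nu_iR_i(\lambda_m)+\sum_tc_t\langle\lambda_m^t,\bar\Gamma_m^t\rangle=\sum_i\nu_i\hat v_i^0(s_i;G,\lambda_m)-\sum_tc_t\langle\lambda_m^t,G^t\rangle\ge\Phi(G)-2\mathcal E. \tag{5}$$

The price $\lambda_m$ is determined before $J=J_{k+m}$ is drawn. Since $\nu_i\bar w_{ij}/\nu_j=\bar w_{ji}$, the conditional mean of $\Gamma_m^t$ is $\bar\Gamma_m^t$. Also, $\Gamma_m^t$ is a difference of two nonnegative profiles, so $\|\Gamma_m^t\|_2^2\le\chi_J+1$. By (1), $\mathbb E\|\Gamma_m^t\|_2^2\le2/\rho$.

Fix $t$ and drop it from the notation. Put $\tau=\sqrt{\rho S/k}$. For any profile $\lambda$ with entries in $[-1,1]$, clipping does not increase the distance to $\lambda$, so
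$$\|\lambda_{m+1}-\lambda\|_2^2\le\|\lambda_m-\lambda\|_2^2-2\tau\langle\lambda_m-\lambda,\Gamma_m\rangle+\tau^2\|\Gamma_m\|_2^2 .$$
Sum over $m$, choose $\lambda=-\operatorname{sign}(\sum_m\Gamma_m)$ entrywise, and use $\|\lambda\|_2^2\le S$. This gives
$$\mathbb E\Big[\frac1k\sum_m\langle\lambda_m,\Gamma_m\rangle+\Big\|\frac1k\sum_m\Gamma_m\Big\|_1\Big]\le\frac S{2\tau k}+\frac\tau\rho=\frac32\sqrt{\frac S{\rho k}} .$$
We have $\mathbb E\langle\lambda_m,\Gamma_m\rangle=\mathbb E\langle\lambda_m,\bar\Gamma_m\rangle$. Martingale differences are orthogonal, so $\mathbb E\|\frac1k\sum_m(\Gamma_m-\bar\Gamma_m)\|_1\le\sqrt{2S/(\rho k)}$. Therefore
$$\mathbb E\Big[\frac1k\sum_m\langle\lambda_m^t,\bar\Gamma_m^t\rangle+\|\bar W\bar\mu^t-G^t\|_1\Big]\le3\sqrt{\frac S{\rho k}} .$$
Multiply by $c_t$ and sum over $t$, using $\sum_tc_t\le B$. Subtracting the result from the expected average of (5) over $m$ proves the lemma. ∎

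**Lemma B.1 (Coupling with the true system).** *Suppose each agent $i$ draws a pair $(\pi_i,y_i)$, independently across agents, and follows $\pi_i$ until time $H$. Here $\pi_i$ is a deterministic Markov policy in the agent's own state, and $y_i\in\mathcal P(\mathcal S)^H$.*

*Given the pair, consider the chain that starts at $s_i$, follows $\pi_i$, and has kernels $\hat P(\cdot|\cdot,\cdot,y_i^t)$. Let $\mu_i^t$ be its law at time $t$, and let $R_i$ be the expectation of $\sum_t\gamma^t\omega_i\,r(\cdot,\cdot,y_i^t)$ along it. Put $e_t=\sum_i\nu_i\,\mathbb E|(\bar W\,\mathbb E\mu^t)_i-y_i^t|_1$. Then*
$$\rho V^\pi(\mathbf s)\ge\sum_i\nu_i\mathbb ER_i-\sum_tc_te_t-3\mathcal E-\frac{\gamma^H}{1-\gamma}.$$

*Proof.* Call these chains $\tilde s_i(t)$. Given the joint past, couple $s_i(t+1)$ and $\tilde s_i(t+1)$ maximally, independently across $i$. The transition law of $\tilde s_i$ depends only on its own state and pair, so the chains $\tilde s_i$ are independent. By (1),
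$$\mathbb E\Big|\sum_j\bar w_{ij}\big(\mathbf 1_{\tilde s_j(t)}-\mathbb E\mu_j^t\big)\Big|_1\le\Big(S\sum_j\bar w_{ij}^2\Big)^{1/2}\le\sqrt{\frac S{\rho n}} .$$
Put $e_t'=e_t+\sqrt{S/(\rho n)}$ and $D_t=2\sum_i\nu_i\Pr[s_i(t)\ne\tilde s_i(t)]$. Since $\bar W$ does not increase $\|\cdot\|_1$,
$$\sum_i\nu_i\,\mathbb E|g_i(t)-y_i^t|_1\le D_t+e_t'.$$
When the two states of an agent agree, so do its two actions. Hence
$$D_{t+1}\le\beta D_t+L(D_t+e_t')+\eta=\Lambda D_t+Le_t'+\eta .$$

By Assumption 3.2, the expected weighted rewards of the two systems at time $t$ differ by at most $2D_t+e_t'$. Using $2\gamma^t=b_t-\Lambda b_{t+1}$, $D_0=0$ and $b_H=0$,
$$\sum_t\gamma^t(2D_t+e_t')=\sum_t\big[b_{t+1}(D_{t+1}-\Lambda D_t)+\gamma^te_t'\big]\le\sum_tc_te_t'+\eta\sum_tb_{t+1}.$$
By (3) and $n\ge\kappa$, the right side is at most $\sum_tc_te_t+3\mathcal E$. Later rewards contribute at least $-\gamma^H/(1-\gamma)$. ∎

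*Proof of Proposition 5.3.* Let $\mathcal F$ be the shared information: the seed, and also the list if it is common. Given $\mathcal F$, the agents' lists are i.i.d. Agent $i$ follows $\pi_i(G,\lambda_m)$, computed from its own list and coins. We take $y_i=(G_i^t)_t$ from the same computation, so Lemma B.1 applies conditionally on $\mathcal F$.

Let $(G,\bar\mu,\bar R)$ be computed from one list, and $G'$ from a conditionally independent copy. With all expectations conditional on $\mathcal F$, we have $\sum_i\nu_i\mathbb ER_i=\mathbb E\bar R$ and $\mathbb E\mu^t=\mathbb E\bar\mu^t$. By Jensen's inequality,
$$e_t=\mathbb E\|\bar W\,\mathbb E\bar\mu^t-G'^t\|_1\le\mathbb E\|\bar W\bar\mu^t-G^t\|_1+\mathbb E\|G^t-G'^t\|_1 .$$
Now average over $\mathcal F$. The second half of the list is independent of $G$, so Lemma 5.2 and (4) give
$$\rho V^{\hat\pi}(\mathbf s)\ge\mathbb E\Phi(G)-2B\,\mathbb E\,\mathsf d(G,G')-C\mathcal E-\frac{\gamma^H}{1-\gamma}.$$
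Subtract this from Lemma 5.1(b). ∎

## C Extension to Private Samples

In this appendix, $C'$ denotes constants depending only on $S,\rho,\gamma,p,C_W$. Every policy has gap at most $2/(1-\gamma)$. We may therefore assume that $\kappa$, and hence $n$, exceeds any such constant.

**Lemma C.1 (Spectral exponents).** *Under Assumption 3.1, every graph has spectral exponent $2$ with $C_W=\rho^{-1/2}$. A piecewise Lipschitz graphon gives spectral exponent $2/3$, with $C_W$ independent of $n$.*

*Proof.* By (1), $\sum_j\theta_j^2\le1/\rho$, which proves the first claim.

For the second, refine the pieces into $O(j)$ intervals of length at most $1/j$. The weight matrix is then a sum of three matrices: one of rank $O(j)$, one with entries $O(1/j)$, and a diagonal one of norm at most $1$. The second has Frobenius norm $O(n/j)$, so its $j$-th singular value is $O(nj^{-3/2})$. By Weyl's inequality, the singular value of the weight matrix at some index $O(j)$ is $O(nj^{-3/2}+1)$.

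Finally, $(\bar w_{ii'})$ is similar to the symmetric matrix $(w_{ii'}/\sqrt{d_id_{i'}})$. The singular values of the latter are at most those of the weight matrix divided by $\rho n$. ∎

Let $\mathsf N(h)$ be the least number of sets of $\mathsf d$-diameter at most $h$ that cover $\mathcal G^H$.

**Lemma C.2 (Entropy of forecasts).** *For $h\ge n^{-1/2}/2$, we have $\ln\mathsf N(h)\le C'h^{-p}$.*

*Proof.* We use the following form of Carl's inequality (Carl, 1981). If an operator between Hilbert spaces has $j$-th singular value at most $Aj^{-1/p}$ for every $j$, then for every $h>0$ the image of the unit ball is covered by $\exp(C_p(A/h)^p)$ balls of radius $h$.

On profiles, each $\theta_j$ is repeated $S$ times. So $\bar W=T+T'$, where $\|T'\|\le C_W/n$ and the $j$-th singular value of $T$ is at most $C_W(j/S)^{-1/p}$. The set $\mathcal P(\mathcal S)^n$ lies in the unit ball, and for large $n$ we have $C_W/n\le h/(4\sqrt S)$. Apply Carl's inequality to $T$ with radius $h/(4\sqrt S)$. It follows that $\mathcal G$ is covered by $\exp(C'h^{-p})$ sets of $\|\cdot\|_1$-diameter at most $h$.

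Cover the $t$-th factor of $\mathcal G^H$ with diameter $h\gamma^{-t/2}$. The product sets have $\mathsf d$-diameter at most $h(1-\gamma)/(2(1-\sqrt\gamma))\le h$. The logarithm of their number is at most $C'h^{-p}\sum_t\gamma^{tp/2}$. ∎

**The private selection rule.** Put $K=\lceil\log_2(1/\epsilon)\rceil$. Build a tree of cells with root $\mathcal X$. For $l=1,\dots,K$, partition each cell of level $l-1$ into at most $\mathsf N(2^{-l})$ nonempty children of diameter at most $2^{-l}$. The shared seed consists of independent mean-one exponential variables $\xi_{l,E}$, one for each level $l$ and each cell $E$ of that level. Put
$$\tau_l=B\,\kappa^{-1/4}\,2^{-l(1+p)/2}.$$
An agent starts at $E_0=\mathcal X$. For $l=1,\dots,K$, it moves to the child $E_l$ of $E_{l-1}$ that maximizes
$$\max_{G\in E}\hat\Phi(G)+\tau_l\,\xi_{l,E}.$$
Its forecast is a maximizer of $\hat\Phi$ in $E_K$.

**Lemma C.3 (Accuracy and agreement).** *Let $G,G'$ be selected from independent lists and the same seed. Put $\Sigma=\kappa^{-1/4}\sum_{l=1}^K2^{l(p-1)/2}$. Then*
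$$\mathbb E\big[\max_{\mathcal X}\Phi-\Phi(G)\big]\le C'B\Sigma+C\mathcal E,\qquad\mathbb E\,\mathsf d(G,G')\le C'\Sigma+2^{-K}.$$

*Proof.* The perturbations are nonnegative. So passing from $E_{l-1}$ to $E_l$ lowers the maximum of $\hat\Phi$ by at most $\tau_l$ times the largest $\xi_{l,E}$ among the children. These variables are independent of $E_{l-1}$, and the maximum of $N$ of them has mean at most $1+\ln N$. By Lemma C.2,
$$\mathbb E\big[\max_{\mathcal X}\hat\Phi-\hat\Phi(G)\big]\le C'\sum_l\tau_l2^{pl}=C'B\Sigma .$$
Lemma 5.1(a) now gives the first claim.

For the second claim, let $\hat\Phi,\hat\Phi'$ be the two estimates, and put $\zeta=\max_{\mathcal X}|\hat\Phi-\hat\Phi'|$. By Lemma 5.1(a), $\mathbb E\zeta\le C'B\kappa^{-1/2}$. Condition on both lists and on the perturbations at levels $1,\dots,l-1$, and suppose the two agents have reached the same cell. They can separate at level $l$ only if the first agent's best child wins by a margin of at most $2\zeta$.

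Condition further on which child wins and on the perturbations of the other children. By memorylessness, the margin stochastically dominates $\tau_l$ times a mean-one exponential variable. So the agents separate at level $l$ with probability at most $2\zeta/\tau_l$. If they first separate there, then $\mathsf d(G,G')\le2^{1-l}$. Hence
$$\mathbb E\,\mathsf d(G,G')\le2^{-K}+\sum_l2^{1-l}\,\frac{2\,\mathbb E\zeta}{\tau_l}\le2^{-K}+C'\Sigma. \qquad∎$$

*Proof of Theorem 4.2.* If $p<1$, then $\Sigma\le C'\kappa^{-1/4}=C'\epsilon$. If $p>1$, then $\Sigma\le C'\kappa^{-1/4}\epsilon^{-(p-1)/2}=C'\epsilon$. Also $2^{-K}\le\epsilon$ and $\mathcal E\le C'B\epsilon$. Proposition 5.3, Lemma C.3 and (2) give the bound $C'\Psi(\epsilon)$. The two special cases follow from Lemma C.1. ∎

## D Lower Bounds

Put $\ell=\min\{1,L\}$. When $W\equiv1$, every $g_i(t)$ is within $2/n$ in $\ell_1$ of the empirical distribution of all agents. We use the bound
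$$\mathrm{KL}\big(\mathrm{Ber}(z)\,\|\,\mathrm{Ber}(z')\big)\le\frac{(z-z')^2}{z'(1-z')}\le\frac{16}3(z-z')^2,\qquad z'\in[1/4,3/4]. \tag{6}$$

### D.1 Proof of Theorem 4.3

**The model.** Let $\mathcal A=\{+,-\}$ and $\mathcal S=\{+,-,\mathsf c_+,\mathsf c_-,\mathsf f\}$. The failure state $\mathsf f$ is absorbing and has reward $-1$. All other states have reward $0$. From any other state, action $a$ leads to $\mathsf f$ with probability
$$\min\Big\{1,\ \max\Big\{\tfrac\ell2\big(g(-a)-g(a)\big),\ \ \ell\min\{g(\mathsf c_+),g(\mathsf c_-)\},\ \ Lg(\mathsf f)\Big\}\Big\},$$
and otherwise leads to $\mathsf c_a$. The first term punishes choosing the minority sign, the second punishes disagreement, and the third spreads failures. Each is $(L/2)$-Lipschitz in $|\cdot|_1$, so Assumption 3.3 holds.

For $|x|\le1/4$, draw the initial states independently, equal to $+$ with probability $1/2+x$ and to $-$ otherwise. Unless there is a tie, the policy in which everyone always plays the initial majority sign causes no failure. Ties have probability $O(n^{-1/2})$, so $\mathbb EV^*\to0$.

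Below, $o(1)$ denotes terms whose expected absolute value tends to zero as $n\to\infty$, uniformly in $x$ and in the policy.

**Reduction to the first action.** Let $m$ be the fraction of agents that play $+$ at time $0$. Let $u=1-m$ if $x\ge0$ and $u=m$ otherwise. Put
$$Y=|x|u+\min\{m,1-m\}.$$
Let $y_t$ be the fraction of failed agents at time $t$. Transitions are conditionally independent, so each population fraction equals its conditional mean up to $o(1)$.

At time $1$, we have $y_1=\ell|x|u+o(1)\le1/4+o(1)$. Up to $o(1)$, the fractions in $\mathsf c_+$ and $\mathsf c_-$ are at least $3m/4$ and $3(1-m)/4$. Whatever the later actions are,
$$y_2\ge\ell|x|u+\tfrac9{16}\ell\min\{m,1-m\}-o(1)\ge\tfrac\ell2Y-o(1),$$
and $y_{t+1}\ge f(y_t)-o(1)$, where $f(y)=1-(1-y)(1-Ly)_+$.

The function $f$ is nondecreasing and Lipschitz. For each $y$, either $f(y)=1$ or
$$\frac{f(y)}{1-f(y)}=\frac y{1-y}\cdot\frac{1+L-Ly}{1-Ly}\ge\Lambda\,\frac y{1-y},$$
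where $\Lambda=1+L$. So the $t$-th iterate of $f$ at $y$ is at least $\frac12\min\{1,\Lambda^ty\}$. For each fixed $t$, this gives $y_{t+2}\ge\frac\ell4\min\{1,\Lambda^tY\}-o(1)$. Summing with discounts, and using dominated convergence, we obtain for every $x$
$$\operatorname{gap}(\pi)\ge\frac{\ell\gamma^2}4\,\mathbb E\,\Psi(Y)-o(1). \tag{7}$$

Let $m_\xi(x)$ be the conditional mean of $m$ given the seed $\xi$. Given the lists, coins and seed, each first action depends on at most $\kappa+1$ initial states. By (6) and Pinsker's inequality,
$$|m_\xi(x)-m_\xi(x')|\le3\sqrt\kappa\,|x-x'|. \tag{8}$$

**Part (a).** Take $x=\pm1/(12\sqrt\kappa)$. By (8), the two means of $m$ differ by at most $1/2$. Hence $\mathbb Eu\ge1/4$ for one of the two signs. By concavity, $\Psi(Y)\ge\Psi(|x|u)\ge\frac u{12}\Psi(\kappa^{-1/2})$. Now apply (7).

**Concentration for private policies.** Fix the seed. For $i\ne j$, the sets $\Delta_i\cup\{i\}$ and $\Delta_j\cup\{j\}$ intersect with probability at most $(\kappa+1)^2/(n-1)$. Given lists for which they are disjoint, the two actions are independent. Also, the conditional means of the two actions given the lists are independent, since each depends on one list. So the indicators of playing $+$ have covariance $O(\kappa^2/n)$.

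Thus $m=m_\xi(x)+o(1)$ and $Y=Y_\xi(x)+o(1)$, where $Y_\xi(x)$ is $Y$ evaluated at $m=m_\xi(x)$. In the remaining parts we apply (7) with $\Psi(Y)\ge Y$.

**Part (b).** Let $h=\kappa^{-1/4}/4$ and fix $\xi$. There are two cases.

- If $m_\xi$ equals $1/2$ somewhere in $[-h,h]$, then (8) gives $Y_\xi\ge1/4$ on a subinterval of length $1/(12\sqrt\kappa)$.
- Otherwise, $m_\xi$ stays on one side of $1/2$ by continuity. Then $Y_\xi(x)\ge|x|/2$ on $[0,h]$ or on $[-h,0]$.

In both cases $\int_{-h}^hY_\xi(x)\,dx\ge1/(64\sqrt\kappa)$. Averaging over $\xi$, some $x$ has $\mathbb EY_\xi(x)\ge\kappa^{-1/4}/32$.

**Part (c).** Now $m_\xi$ is a single continuous function on $[-1/4,1/4]$. If it equals $1/2$ at some point, then $Y_\xi\ge1/2$ there. Otherwise $Y_\xi\ge1/8$ at one endpoint. ∎

### D.2 Proof of Theorem 4.5

Let $\mathcal S=\{1,\dots,S\}$, $\mathcal A=\{\pm1\}$, and let the reward be $1$ in state $1$ and $0$ elsewhere. Put $h=3\epsilon/(\gamma\ell)$, and assume $h\le1/4$. Write $\mathrm{TV}(g,g')=|g-g'|_1/2$. Choose $M\ge c_Sh^{-(S-1)}$ points $g^{(j)}$ in $\{g:g(3)\ge1/2\}$ at pairwise $\mathrm{TV}$ distance at least $2h$. For $\sigma\in\{\pm1\}^M$, define
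$$P_\sigma(1|s,a,g)=1-P_\sigma(2|s,a,g)=\frac12+a\ell\sum_j\sigma_j\big(h-\mathrm{TV}(g,g^{(j)})\big)_+ .$$
The centers are $2h$ apart, so at most one summand is nonzero and the sum is $1$-Lipschitz in $\mathrm{TV}$. Assumption 3.3 follows.

**A good policy identifies $\sigma$.** From time $1$ on, no agent is in state $3$, so only the first actions matter. For large $n$, there is an initial state in which every $g_i$ is within $h/2$ of $g^{(j)}$ in $\mathrm{TV}$. From that state, the loss is at least $\gamma\ell h=3\epsilon$ times the expected fraction of agents playing $-\sigma_j$. For a policy with gap at most $\epsilon$, that fraction is at most $1/3$. The learner therefore yields an estimator $\hat\sigma$ with $\Pr_\sigma[\hat\sigma=\sigma]\ge2/3$ for every $\sigma$.

**Change of measure.** Let $N_j$ count the calls with $\mathrm{TV}(g,g^{(j)})<h$, and let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped. For uniformly random $(\sigma,j)$, the mean of $\mathbb E_\sigma N_j$ is at most $N/M$. The mean of $\Pr_{\sigma^j}[\hat\sigma=\sigma]$ equals that of $\Pr_\sigma[\hat\sigma=\sigma^j]$, which is at most $1/M$. By Markov's inequality, some pair $(\sigma,j)$ satisfies
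$$\mathbb E_\sigma N_j\le3N/M,\qquad\Pr\nolimits_{\sigma^j}[\hat\sigma=\sigma]\le3/M .$$
The chain rule for relative entropy, (6), and data processing on the event $\{\hat\sigma=\sigma\}$ give
$$22h^2\cdot\frac{3N}M\ge\mathrm{KL}\big(\Pr\nolimits_\sigma\,\|\,\Pr\nolimits_{\sigma^j}\big)\ge\frac23\ln\frac M3-\ln2 .$$
For small $\epsilon$, this is the stated bound. ∎

### D.3 Proof of Proposition 4.6

(a) Split the agents into equal blocks $I_1,I_2,I_3$. Put weight $1$ between $I_2$ and $I_1\cup I_3$, and weight $0$ elsewhere. The states $+,-,\mathsf o$ are absorbing. From the states $\mathsf c_\pm$, action $a\in\{+,-\}$ leads to $\mathsf c_a$. The reward is $\sum_a\min\{g(a),g(\mathsf c_a)\}$.

Start $I_1$ in $\mathsf c_+$, $I_2$ in $\mathsf o$, and all of $I_3$ in a common state $\sigma\in\{+,-\}$. The team reward at time $t+1$ is $1/6$ times the fraction of $I_1$ that plays $\sigma$ at time $t$. Agents in $I_1$ have no neighbor in $I_3$, so their first actions do not depend on $\sigma$. For one value of $\sigma$, the expected fraction at time $0$ is at most $1/2$, and the loss is at least $\gamma/12$.

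(b) Let $\mathcal S=\mathcal A=\{+,-\}$, let the next state equal the action, and let $r(s,a,g)=g(-s)$. If all degrees equal $d$, then $r_{t+1}$ is $2/(nd)$ times the weight of the cut defined by the actions at time $t$. So the first actions of a policy with gap $\epsilon$ define a cut whose expected weight is within $\epsilon n^2/\gamma$ of the maximum.

Max-Cut is NP-hard on cubic graphs (Yannakakis, 1978). Take two disjoint copies of a cubic graph, with $N$ vertices in total, and replace each vertex by $M$ agents. Give two distinct agents weight $1$ if their vertices are adjacent, and weight $1/2$ otherwise. All degrees are equal and at least $n/2$.

A cut $U$ has weight $\frac12|U||U^c|+\frac12\mathrm{cut}_1(U)$, where $\mathrm{cut}_1$ counts the crossing edges of weight $1$. Picking one random agent per vertex turns $U$ into a cut of the $N$-vertex graph with expected size $\mathrm{cut}_1(U)/M^2$. Hence complementary maximum cuts of the two copies maximize both terms at once.

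The policy therefore yields a cut of the $N$-vertex graph whose expected deficit is at most $2\epsilon N^2/\gamma$. Take $\kappa=n=NM$, with $M$ a large enough polynomial in $N$. Then $\epsilon=O(n^{-c})$ makes the expected deficit at most $1/3$. The deficit is a nonnegative integer, so we find a maximum cut in polynomial time with probability at least $2/3$. ∎
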